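# A sharp detectability limit for greedy agglomeration with a uniform null model on dense two-group networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a planted partition is recovered by the fastgreedy rule, which starts from single vertices and repeatedly performs the merge that most increases modularity. We consider $N$ vertices in two equal groups at fixed edge density, with the uniform (Erdős–Rényi) null model and random tie-breaking. Let $\gamma$ be the signal-to-noise ratio, normalized so that the groups are detectable for $\gamma>1$. If $\gamma^2/\ln N\to c<\infty$, the overlap with the native partition tends to $0$ for $c\le1/4$ and to $1-1/(4c)$ for $c>1/4$. The limit of this algorithm therefore diverges with the network size. The constant $1/4$ comes from an instability that amplifies the fluctuations in the composition of the growing cluster, at a rate that we compute exactly.

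---

Since the work of Girvan and Newman [1], community detection algorithms have been compared on planted partition models [2]. In the simplest one, $N$ vertices are divided into two equal groups, labeled $\sigma_v=\pm1$, and each pair $uv$ is joined independently with probability $p+\delta\sigma_u\sigma_v$. We keep $p\in(0,1)$ fixed and let $\delta\ge0$ depend on $N$. The average degree is $\langle k_t\rangle\simeq pN$, the mixing parameter is $\mu\simeq\frac12(1-\delta/p)$, and the signal-to-noise ratio is
$$\gamma=\delta\sqrt{\frac{N}{p(1-p)}} .$$
A partition correlated with the native one, $\mathcal N$, can be found when $\gamma>1$ [3–5]. Exact recovery becomes possible at $\gamma^2\simeq2\ln N$, beyond which every vertex has most of its neighbors in its own group [6].

Floretta, Liechti, Flammini and De Los Rios [7] argued that fluctuations give modularity-based methods a common form of threshold, $\mu_c=\frac12(1-\alpha_2/\sqrt{\langle k_t\rangle})$ with a constant $\alpha_2$. They fitted this form to simulations of the fastgreedy algorithm [8]. On a dense network they also noticed that fastgreedy departs from $\mathcal N$ while no vertex yet prefers the other group. This raises the question of which fluctuation limits greedy agglomeration, and whether its threshold is at constant $\gamma$ at all.

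Related work concerns other procedures. Cohen-Addad *et al.* [9] proved recovery for a Louvain-type local search started from a random bisection. Bhamidi *et al.* [10] found an overlap gap that obstructs local updates when there are at least three groups. Kawamoto and Kabashima [11] estimated a limit for greedy methods on sparse graphs by counting metastable states. None of these follows an agglomeration from single vertices.

We use modularity with the uniform null model [4, 12]. Up to normalization it is
$$Q(\mathcal P)=\sum_{S\in\mathcal P}Q(S),\qquad Q(S)=e(S)-p\binom{|S|}2 ,$$
where $e(S)$ counts the edges inside $S$. The *gain* from merging $S$ and $S'$ is $e(S,S')-p|S||S'|$. The algorithm starts from singletons and merges a pair of maximal gain, chosen uniformly among ties, until no gain is positive. We compare its output $\mathcal A$ with $\mathcal N$ through the overlap
$$q(\mathcal A)=\frac1N\sum_{S\in\mathcal A}|M(S)|,\qquad M(S)=\sum_{v\in S}\sigma_v .$$
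A fraction $(1-q)/2$ of the vertices are in the minority of their cluster. The mutual information of $\mathcal A$ and $\mathcal N$ lies between $q^2/2$ and $q\ln2$, so the normalized mutual information used in [7] vanishes when $q$ does.

**Theorem.** *Fix $p\in(0,1)$ and let $\gamma^2/\ln N\to c\in[0,\infty)$. For the model and algorithm above, in probability,*
$$q(\mathcal A)\to q_*=\begin{cases}0,&c\le1/4,\\[2pt] 1-\dfrac1{4c},&c>1/4.\end{cases}\tag{1}$$
*If $c>0$, then also $Q(\mathcal A)/Q(\mathcal N)\to q_*^2$.*

In terms of the mixing parameter, the limit is
$$\mu_c=\frac12\left(1-\frac{1+o(1)}2\sqrt{\frac{(1-p)\ln N}{\langle k_t\rangle}}\right).\tag{2}$$
The coefficient that replaces $\alpha_2$ grows slowly. For $N=8192$ and $p=1/4$, the dense example of [7], its leading term is $1.30$. For $c>2$ no vertex prefers the other group, and yet the algorithm misplaces a fraction $1/(8c)$ of them.

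We now explain the mechanism informally. The complete proof is in the Supplemental Information (SI).

The algorithm builds one macroscopic cluster at a time, always adding the vertex with the most links to it. Measure time $t$ by the fraction of vertices taken, and let $m(t)$ be the sum of the labels in the first cluster, divided by $N$. The rescaled gain of a waiting vertex $v$ is a Brownian motion displaced by $\gamma\sigma_v m(t)$. The highest of these particles is removed at each step. The particles are therefore absorbed by a moving boundary, through which the flux is exactly one.

Unit flux forces the density at a small depth $x$ below the boundary to be $2x$, or $x$ for each group. Suppose that $m$ grows like $e^{\omega t}$ with $\omega$ large. The displacement $\pm\gamma m$ then disturbs a layer of thickness $1/\sqrt{2\omega}$, and changes the absorbed mass of each group by $\pm\gamma m/\sqrt{2\omega}$. The difference between the two groups must be $m$ itself, which gives
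$$\omega=2\gamma^2 .\tag{3}$$

The random order of the first vertices provides an imbalance of about $N^{-1/2}$. When a cluster stops growing, its imbalance is passed to the next one through the vertices left behind. The imbalance $N^{-1/2}e^{2\gamma^2t}$ becomes macroscopic at $t_0=1/(4c)$. The vertices taken before $t_0$ sit in evenly mixed clusters, which are never split, and the remaining vertices are separated correctly. This gives Eq. (1).

The main difficulty is that the initial imbalance is no larger than the microscopic roughness of the boundary. We keep that boundary frozen and compare the label sequence with smooth profiles through an exact monotonicity.

Several tools come from elsewhere. The limiting boundary solves an inverse first-passage problem [13, 14]. Its relation to the removal of extreme particles, and the comparison in Lemma 1, are familiar from [15, 16]. Its regularity is studied in [17], and we obtain the bound we need by Caffarelli's barrier argument [18]. We also use the duality between absorption and reflection [19], and the martingales of survival analysis [20].

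In conclusion, the limit of this algorithm is set by the time it needs to break the symmetry between the groups. Throughout the range $1\ll\gamma^2\le\frac14\ln N$ the native partition can be recovered almost exactly, and greedy agglomeration retains none of it. Our proof does not cover sparse networks, more than two groups, or the degree-based null model of the usual fastgreedy implementation. Since Eq. (3) uses only the unit flux, we conjecture that Eq. (1) holds for that null model too.

## Supplemental Information

Throughout, $T<1$ is fixed, $B$ is a standard Brownian motion, and $C$ denotes constants that may depend on $T$, $p$ and $c$. "W.h.p." means with probability tending to one.

### S1. The limiting boundary

We use the following result [13, 14]: there is a continuous $\beta:(0,1)\to\mathbb R$ such that $\tau=\inf\{t>0:B_t\ge\beta(t)\}$ is uniform on $(0,1)$.

A *barrier* $b$ is either a real function on a finite subset of $(0,1]$, or one of the functions $\beta(\theta^2t)/\theta$. Let $\tau_b$ be the first time that $B\ge b$, and put $U_b(x,t)=P(\tau_b>t,B_t>x)$. For $b=\beta$ we omit the index and write $\rho=-U_x$ for the density of surviving paths.

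**Lemma 1.** *If the distribution functions of $\tau_b$ and $\tau_{b'}$ differ by at most $\zeta$ on $[0,t]$, then $|U_b-U_{b'}|\le2\zeta$ up to time $t$.*

*Proof.* For a finite barrier, $L_b(x,s)=P(\tau_b>s,B_s\le x)$ follows the heat flow. At each monitoring time it is replaced by $\min\{L_b,P(\tau_b>s)\}$. Both operations preserve $\|L_b-L_{b'}\|_\infty\le\zeta$. A continuous barrier is a limit of finite ones, because $\max_{[s,t]}(B-b)$ has no atoms for $s>0$. ∎

**Lemma 2.** *The function $\beta$ is locally Lipschitz on $(0,1)$. With $\beta(0)=0$, it is Hölder continuous of exponent $1/5$ on $[0,T]$.*

*Proof.* Apply Lemma 1 with $\theta^2=1+h/t$, and use $|x|\rho\le C$. For small $h$ this gives
$$|U(x,t+h)-U(x,t)|\le C|h|/t .$$
The ratio of $\rho$ to the Gaussian density is the survival probability of a bridge, so it decreases in $x$. Hence $\rho\ge U/(C\sqrt t)$ wherever $x/\sqrt t$ is bounded below. Also $\beta(t)\ge-C\sqrt t$, because $P(B_t\ge\beta(t))\le t$.

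Fix $s\le T$ and $y\in(\beta(s)-\sqrt s,\beta(s))$. Consider the rectangle $|x-y|\le\sqrt s$, $s/2\le t\le s$. For any $L>0$ and sufficiently small $h$, on this rectangle
$$D(x,t):=U(x-L|h|,t+h)-U(x,t)\ge|h|\left(\frac{LU}{C\sqrt s}-\frac Cs\right).$$
Take $k=4C/s^2$ and $L=Ck\sqrt s$, and put
$$J=D-k|h|\Big(U-\tfrac12\big[(x-y)^2+s-t\big]\Big).$$
Then $J\ge0$ on the parabolic boundary and on $\{U=0\}$.

In distributions, $\frac12U_{xx}-U_t=1_{\{U>0\}}$. Therefore $\frac12J_{xx}-J_t\le0$ on $\{U>0\}$. The minimum principle gives $J(y,s)\ge0$, so $D(y,s)\ge0$. Letting $y\uparrow\beta(s)$, we get $\beta(s+h)\ge\beta(s)-L|h|$ for both signs of $h$. Thus $|\beta'(s)|\le Cs^{-3/2}$.

For small $s$, mass $s^2$ is absorbed during $[s,s+s^2]$, so $\beta\le Cs^{2/5}$ somewhere in that interval. The derivative bound then gives $|\beta(s)|\le Cs^{2/5}$. To bound $|\beta(s+h)-\beta(s)|$, use the derivative bound if $s\ge\sqrt h$, and the bound on $|\beta|$ otherwise. ∎

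**Lemma 3.** *Let $\zeta$ be small. Let $b$ be a finite barrier with $|P(\tau_b\le s)-s|\le\zeta$ for $s\le t\le T$. Then $b\ge\beta-\zeta^{1/6}$ at all its times in $[0,t]$. Moreover, every subinterval of $[0,t]$ of length $5\zeta$ contains a time at which $b\le\beta+\zeta^{1/6}$.*

*Proof.* In time $O(\zeta)$, the function $\beta$ moves by $O(\zeta^{1/5})$, and $B$ moves by $\zeta^{1/6}/2$ only with probability $o(\zeta)$.

Since $\beta$ absorbs mass $3\zeta$ during $[s,s+3\zeta]$, we have $U(\beta(s)-\zeta^{1/6},s)>2\zeta$. Lemma 1 gives $U(b(s),s)\le2\zeta$, which proves the first claim.

Next, $b$ absorbs mass at least $3\zeta$ during $(s,s+5\zeta]$, while $U_b(\beta(s),s)\le2\zeta$. This proves the second claim. ∎

### S2. The response to a drift

Fix $\alpha\ge0$. For $s\le t\le T$ define
$$\ell(s,t)=\max_{u\in[s,t]}\big(\beta(t)-\beta(u)+B_u-B_t\big).$$
Write $d\ell_t(u)$ for the positive measure $-d_u\ell(u,t)$, and set
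$$Kf(t)=2\alpha\,E\!\int_0^tf\,d\ell_t,\qquad G(s,t)=Ee^{2\alpha\ell(s,t)} .$$
The operator $K$ is positive and has norm $O(\alpha)$ on bounded functions. Finally, let $\Gamma(t)=e^{2\alpha^2t+2\alpha\beta(t)}$ and $w(s)=G(s,T)/\Gamma(T)$.

**Lemma 4.**

(a) *If $f(0)=0$ and $\dot f\in L^2$, then $\alpha E[\int\dot f\,dB;\tau\le t]=Kf(t)$.*

(b) *If $r$ is continuous and of bounded variation, then $\mathcal Gr(t)=G(0,t)r(0)+\int_0^tG(s,t)\,dr(s)$ satisfies $\mathcal Gr=r+K\mathcal Gr$.*

(c) *$G(s,t)$ is nonincreasing in $s$ and equals $e^{2\alpha^2(t-s)+O(\alpha+1)}$. If $\alpha|t'-t|^{1/5}\le1$, then $G(s,t')/G(s,t)=1+O(\alpha|t'-t|^{1/5})$.*

(d) *For $s\le t$, the difference $\Gamma(t)w(s)-G(s,t)$ is nondecreasing in $s$ and lies in $[0,e^{O(\alpha+1)}]$.*

*Proof.* (a) A path started at $(x,s)$ hits $\beta$ by time $t$ exactly when $x\ge Y_s$, where
$$Y_s=\min_{u\in[s,t]}\big(\beta(u)+B_s-B_u\big)=\beta(t)+B_s-B_t-\ell(s,t).$$
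Put $\pi(x,s)=P(Y_s\le x)$. The martingale representation of $1_{\{\tau\le t\}}$ has integrand $\pi_x(B_s,s)1_{\{s<\tau\wedge t\}}$. Hence
$$E\Big[\int\dot f\,dB;\tau\le t\Big]=\int_0^t\dot f(s)\,E\rho(Y_s,s)\,ds .$$

As $s$ decreases, $Y_s$ is a Brownian motion reflected below $\beta$. Since $\beta$ is locally Lipschitz, $\rho_x$ is bounded and continuous up to the boundary at times away from $0$ [21]. On the boundary $\rho=0$, and $-\frac12\rho_x$ is the density of $\tau$, which is one. Itô's formula in reversed time gives $E\rho(Y_s,s)=2E\ell(s,t)$. Integration by parts proves (a).

For the other parts we use, for $s\le t\le t'$,
$$\ell(s,t')=\max\{\ell(t,t'),\ \ell(s,t)+\beta(t')-\beta(t)+B_t-B_{t'}\}.\tag{S1}$$

(b) For $u$ in the support of $d\ell_t$, Eq. (S1) gives $\ell(s,t)=\ell(s,u)+\ell(u,t)$. Thus
$$e^{2\alpha\ell(s,t)}=1+2\alpha\int_s^te^{2\alpha\ell(s,u)}\,d\ell_t(u).$$
By the strong Markov property in reversed time, $G(s,t)=1+2\alpha E\int_s^tG(s,u)\,d\ell_t(u)$. Integrate this against $r(0)\delta_0+dr$.

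(c) The estimate of $G$ follows from the reflection principle and the boundedness of $\beta$. By Eq. (S1), $|\ell(s,t')-\ell(s,t)|$ is at most twice the oscillation of $B-\beta$ on $[t,t']$. This oscillation is independent of $\ell(s,t)$, so Lemma 2 gives the estimate of the ratio.

(d) Take $t'=T$ in Eq. (S1), and call the second entry of the maximum $\ell'$. The difference in (d) equals
$$\frac{\Gamma(t)}{\Gamma(T)}\,E\big(e^{2\alpha\ell(t,T)}-e^{2\alpha\ell'}\big)_+ .$$
It is nondecreasing in $s$, and (c) bounds it. ∎

### S3. One round of growth

Consider a *pool* of $n$ vertices, of which $n(1\pm z)/2$ have label $\pm$. Its edges are independent, with probabilities $p+\delta\sigma_u\sigma_v$. Put $\alpha=\delta\sqrt{n/(p(1-p))}$, and assume $|z|\le1/2$ and $\alpha^2=O(\ln n)$.

We order the pool as follows. Once $v_1,\dots,v_j$ are chosen, each remaining vertex receives a *key*: its number of neighbors among them, plus a fresh uniform variable on $(0,1)$. The largest key is $b_j$, and its owner is $v_{j+1}$. The *round ends* at the first $j\ge2$ at which no remaining vertex has gain above $1-p$ with $\{v_1,\dots,v_j\}$. For the analysis we continue the ordering beyond that point.

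Write $\sigma_i=\sigma_{v_i}$ and $m(j/n)=n^{-1}\sum_{i\le j}\sigma_i$, interpolated linearly. The fractions taken from the two groups are $F_\pm(t)=(t\pm m)/(1\pm z)$. Hence
$$m(t)=zt+\tfrac12(1-z^2)\big(F_+(t)-F_-(t)\big).\tag{S2}$$
We use the scales
$$\lambda=e^{-\sqrt{\ln n\,\ln\ln n}},\qquad\kappa=10^{-4},\qquad\Delta=\lambda^{30\kappa}.$$
The notation $x\lesssim y$ means $x\le\lambda^{-o(1)}y$. It absorbs powers of $\ln n$ and factors $e^{O(\alpha)}$.

Now freeze the sequences $(b_i)$ and $(\sigma_i)$. A *ghost* with sign sequence $a$ is an auxiliary walk with independent Bernoulli$(p+\delta a_i)$ steps and its own uniform variables. Let $\mathcal D_t$ be the event that its key is at least $b_i$ for some $i<\lfloor nt\rfloor$. Let $H_\pm(t)$ be the probability of $\mathcal D_t$ when $a=\pm(\sigma_i)$. We write $P_0$ and $E_0$ for the neutral ghost, which has $a=0$.

**Lemma 5.** *There are martingales $W_\pm$, starting at zero, for which the following holds w.h.p. For each sign, at all grid times $s\le t$ with $F_\pm(t)\le(1+T)/2$,*
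$$1-H_\pm(t)=(1-F_\pm(t))\,e^{W_\pm(t)+O(t/n)},\qquad|W_\pm(t)-W_\pm(s)|\le\ln^2n\,\sqrt{(t-s)/n}.$$
*While $t\le T$ and $|m|+|z|=o(1)$, the $j$th increment of $W=(W_+-W_-)/2$ has conditional variance $(1+o(1))/(n-j)^2$.*

*Proof.* Condition on $v_1,\dots,v_j$ and $b_0,\dots,b_{j-1}$. The resulting constraints on different remaining vertices involve disjoint sets of edges. Their walks are therefore independent ghosts, each conditioned to have survived.

Let $n_\pm(j)$ be the numbers of remaining vertices, and let $\Psi_\pm$ be the continuous distribution functions of their next keys. Lower a level from $+\infty$ until it meets a key. The variables
$$\varepsilon_j^\pm=1_{\{\sigma_{j+1}=\pm\}}+n_\pm(j)\ln\Psi_\pm(b_j)$$
are the final values of two compensated counting processes with no common jump. They are thus centered and orthogonal, and their variances sum to one. They have exponential tails, because $-\sum_\pm n_\pm(j)\ln\Psi_\pm(b_j)$ is a unit exponential.

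Put $W_\pm(j/n)=\sum_{i<j}\varepsilon_i^\pm/n_\pm(i)$, stopped when $F_\pm$ exceeds $(1+T)/2$. Each step multiplies $1-H_\pm$ by $\Psi_\pm(b_j)$. Also,
$$\sum_{i<j}\frac{1_{\{\sigma_{i+1}=\pm\}}}{n_\pm(i)}=-\ln\big(1-F_\pm(j/n)\big)+O(j/n^2).$$
This gives the identity. Bernstein's inequality for martingales and a union bound give the increment estimate. The variance formula follows from orthogonality. ∎

We work on this event from now on. It has two consequences.

First, $H_+(t)\lesssim t$ for $1/n\le t\le\Delta$. Up to such times, the likelihood ratio between the neutral and the $+$ ghost has bounded moments of each fixed order. Hölder's inequality gives
$$P_0(\mathcal D_t)\lesssim t^{0.9}.\tag{S3}$$

Second, put $b(i/n)=(b_i-pi)/\sqrt{np(1-p)}$. By Skorokhod embedding, the similarly rescaled key of a $\pm$ ghost stays within $n^{-1/5}$ of $B\pm\alpha m$, except with superpolynomially small probability. By the Cameron–Martin formula, moving a barrier by at most $x$ on $[s_0,1]$ changes the probability of hitting it there by $O(x/\sqrt{s_0})$. Hence, for $s_0\ge n^{-1/5}$ and any barrier $\tilde b$ on the grid times in $[s_0,t]$,
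$$|\tilde b-(b\mp\alpha m)|\le s_0\quad\Longrightarrow\quad P(\tau_{\tilde b}\le t)=F_\pm(t)+O(\sqrt{s_0}),\tag{S4}$$
provided $F_\pm(t)\le(1+T)/2$.

The error in Eq. (S4) is much larger than $n^{-1/2}$, so we need a finer comparison. Let $f$ be 1-Lipschitz on $[0,1]$ with $f(0)=0$. We say that $f$ *dominates* $m$ up to time $t$ if, for each $s\le t$, either $f(u)=u$ on $[0,s+2/n]$, or
$$f(s)-m(s)\ge\ln^2n\left[\Big(\frac1n\int_0^s|\dot f|\Big)^{1/2}+\frac1n\right].$$
In particular,
$$A'\ge n^{-1/2}\ln^3n,\ \ m(s)\le A'\sqrt s\text{ on }[0,t]\ \Longrightarrow\ \min\{s,2A'\sqrt s\}\text{ dominates }m\text{ up to }t.\tag{S5}$$

Group the steps of the ghost in consecutive pairs, adding one step at the end if necessary. Let $x_k$ be the mean slope of $f$ on the $k$th pair. Let $\xi_i$ be the steps, standardized under $P_0$. Define
$$X=\frac\alpha{\sqrt n}\sum_kx_k(\xi_{2k-1}+\xi_{2k}),\qquad V=\alpha^2\|\dot f\|_2^2+\frac{\alpha^4}n .$$

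**Lemma 6.** *If $f$ dominates $m$ up to time $t$ and $V\le1$, then*
$$\tfrac12\big(H_+(t)-H_-(t)\big)\le E_0[X;\mathcal D_t]+V\sqrt{P_0(\mathcal D_t)}+n^{-10}.$$

*Proof.* Replacing adjacent signs $(-,+)$ by $(+,-)$ preserves the law of the sum of the two steps. Given that sum, it raises the intermediate position stochastically. Changing a minus sign to a plus also raises the walk. These moves generate the order of sign sequences by their partial sums. The probability of $\mathcal D_t$ is therefore increasing in that order.

Build a random sign sequence $a$, independently on each pair. With probability $|x_k|$, both signs equal $\operatorname{sgn}x_k$. Otherwise they are opposite, in random order. By Bernstein's inequality and domination, the partial sums of $a$ are at least those of $(\sigma_i)$ up to time $t$, except with probability $n^{-10}$. We may therefore bound $H_+$ from above using $a$, and $H_-$ from below using $-a$.

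Averaged over $a$, the ghost has density $L_f=\prod_k(1+Y_k)$ with respect to $P_0$, where
$$Y_k=\frac\alpha{\sqrt n}x_k(\xi_{2k-1}+\xi_{2k})+\frac{\alpha^2}n(2|x_k|-1)\,\xi_{2k-1}\xi_{2k}.$$
The $Y_k$ are independent and centered, with $\sum E_0Y_k^2\le V$. Consequently $\|L_f-1-\sum Y_k\|_2^2\le e^V-1-V\le V^2$. The second term of $Y_k$ is even in $f$, so $\|\frac12(L_f-L_{-f})-X\|_2\le V$. The Cauchy–Schwarz inequality finishes the proof. ∎

### S4. Growth of the imbalance

**Lemma 7.** *For $t\le\Delta$ we have $m(t)\le(z_++n^{-1/2})\ln^3n\,\sqrt t$, where $z_+=\max\{z,0\}$. The same holds with the signs of $m$ and $z$ reversed.*

*Proof.* Let $A'$ be the coefficient of $\sqrt t$, and let $t$ be the first grid time at which the bound fails. Then $t\ge A'^2$, since $m(t)\le t$.

The quantities $H_\pm(t)$ involve only earlier signs. We may thus apply Lemma 6 to the function in Eq. (S5), for which $V\lesssim A'^2$. Using $\|X\|_4\le C\sqrt V$ and Eq. (S3), we get
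$$H_+(t)-H_-(t)\lesssim A't^{0.67}+A'^2t^{0.45},$$
which is $o(A'\sqrt t)$. Equation (S2) and Lemma 5 now give $m(t)\le o(A'\sqrt t)$, a contradiction. ∎

**Lemma 8.** *Let $\Delta\le t\le T$ and $|z|\le\lambda$, and suppose that $|m|\le\lambda^{3/4}$ on $[0,t]$. If $f$ dominates $m$ up to time $t$ and $\|\dot f\|_2\le\lambda^{1/2}$, then*
$$\tfrac12\big(H_+(t)-H_-(t)\big)\le Kf(t)+\lambda^{1/90}\|\dot f\|_2+n^{-0.9}.$$

*Proof.* Apply Eq. (S4) with $s_0=\lambda^{2/3}$ and $\tilde b=b$. The hitting time of $b$ is uniform up to an error $O(\lambda^{1/3})$. By Lemma 3, $b\ge\beta-x/2$ on $[s_0,t]$, where $x=\lambda^{1/20}$. Couple the neutral ghost to $B$. With Eq. (S3), we also obtain $P_0(\mathcal D_s)=s+O(\lambda^{1/3})$ for $s\le t$.

Let $\mathcal E(y)=\{\max_{[x,t]}(B-\beta)\ge y\}$. The events $\mathcal E(x)$, $\mathcal E(-x)$ and $\{\tau\le t\}$ agree up to probability $O(\sqrt x)$. Unless the coupling fails, $\mathcal D_t\subset\mathcal E(-x)\cup\mathcal D_{2x}$. Comparing probabilities shows that $\mathcal D_t$ also agrees with these events up to $O(\sqrt x)$.

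Now take a coarse grid of mesh about $\lambda$, made of multiples of $2/n$. Consider the event that the rescaled ghost exceeds $\beta$ at a coarse time in $[x,t]$, and the same event for $B$. Apart from a negligible set, both lie between $\mathcal E(x)$ and $\mathcal E(-x)$. We may substitute them in $E_0[X;\mathcal D_t]$ and $\alpha E[\int\dot f\,dB;\tau\le t]$, respectively, at a cost $O(\alpha\|\dot f\|_2\,x^{1/4})$.

The increments within a coarse cell are exchangeable. After the substitution, neither expectation changes if $f$ is replaced by its linear interpolation on the coarse grid. For that interpolation, the two integrals differ in $L^2$ by $O(\alpha\|\dot f\|_2\,n^{-1/5}/\lambda)$. Lemmas 4(a) and 6 conclude the proof. ∎

Put $A=|z|+n^{-1/2}$ and $A_t=Ae^{2\alpha^2t}$.

**Proposition 9.** *Suppose that $A\le\lambda^{10}$, and let $t_1$ be the largest $t\le T$ with $A_t\le\lambda$. There is a random variable $Z$ such that w.h.p. $A\lesssim|Z|\lesssim A$ and, uniformly on $[0,t_1]$,*
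$$m(t)=(1+o(1))\,\Gamma(t)Z+O(\lambda^{-o(1)}A).$$

*Proof.* Interpolate $W$ linearly and put $r(t)=zt+(1-t)W(t)$. As long as $|m|\le\lambda^{3/4}$, Eq. (S2) and Lemma 5 give
$$m=r+\tfrac12(H_+-H_-)+O(\lambda^{1/2}A).\tag{S6}$$
Let $m_*=\mathcal Gr$, and let $\phi$ be $\mathcal G$ applied to the function $t\mapsto\lambda^\kappa A_t$. By Lemma 4(c),
$$|m_*(t)|\lesssim A_t\sqrt t,\qquad\lambda^\kappa A_t\le\phi(t)\lesssim\lambda^\kappa A_t .$$

On subintervals of $[0,t]$ of length $\Delta$, both functions oscillate by $\lesssim A_t\Delta^{1/10}=\lambda^{3\kappa}A_t$. For $\phi$ this follows from Lemma 4(c). For $m_*$, first interpolate $r$ at mesh $\Delta^{1/5}$. This changes $r$ by $\lesssim A\Delta^{1/10}$ and leaves slopes $\lesssim A\Delta^{-1/10}$, so Lemma 4(c) applies again.

*We claim that $|m-m_*|<\phi$ on $[0,t_1]$.* Lemma 7 proves this on $[0,\Delta]$. Let $t$ be the first time of equality, and assume by symmetry that $m(t)=m_*(t)+\phi(t)$. Then $|m|\le\lambda^{3/4}$ on $[0,t]$.

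Define $f=m_*+\phi+\lambda^{2\kappa}A_t$ at the multiples of $\Delta$ in $[\Delta,t]$. Interpolate linearly between them, and keep $f$ constant after the last one. On $[0,\Delta]$ put $f(s)=\min\{s,f(\Delta)\sqrt{s/\Delta}\}$. Then $f$ is 1-Lipschitz, and
$$\|\dot f\|_2\lesssim A_t/\Delta,\qquad f\le m_*+\phi+2\lambda^{2\kappa}A_t\ \text{ on }[0,t].$$

This function dominates $m$. On $[0,\Delta]$ this follows from Lemma 7 and Eq. (S5), because $f(\Delta)/\sqrt\Delta\ge\lambda^{-13\kappa}A$. On $[\Delta,t]$ we have $f-m\ge\lambda^{2\kappa}A_t/2$, while the required margin is at most $\lambda^{1/3}A$.

By Eq. (S6), Lemma 8 and the positivity of $K$,
$$m(t)\le r(t)+Km_*(t)+K\phi(t)+o(\lambda^\kappa A_t)=m_*(t)+\phi(t)-(1-o(1))\lambda^\kappa A_t .$$
This contradiction proves the claim.

Now set $Z=\int_0^{t_1}w\,dr$. Lemma 4(c,d) and integration by parts give $|Z|\lesssim A$ and $|m_*(t)-\Gamma(t)Z|\lesssim A$. It remains to bound $|Z|$ from below. We have
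$$Z=z\int_0^{t_1}w(s)\,ds+\int_0^{t_1}\Big[(1-s)w(s)-\int_s^{t_1}w\Big]\,dW(s).$$
The bracket is deterministic and lies between $(1-T)w(s)$ and $w(s)$. Moreover, $w(s)=e^{-2\alpha^2s+O(\alpha+1)}$.

The first term is thus deterministic and of size $|z|\lambda^{o(1)}$. By Lemma 5 and the martingale central limit theorem, the second is asymptotically normal, with standard deviation $n^{-1/2}\lambda^{o(1)}$. The Lindeberg condition holds because the increments of $nW$ have exponential tails. A normal variable with mean $a$ and deviation $d$ has modulus below $\epsilon(|a|+d)$ with probability $O(\epsilon)$. Hence $|Z|\gtrsim A$ w.h.p., and so $\phi=o(\Gamma|Z|)$. ∎

### S5. Takeover by one group

**Proposition 10.** *Suppose that $\alpha^2\asymp\ln n$ and $|z|\le C\alpha^{-1/2}$. If $A>\lambda^{10}$, put $t_1=0$. Assume that $t_1$ is bounded away from $T$. Then w.h.p. the following hold.*

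(a) *The first time $t_2$ at which $|m|=\alpha^{-1/2}$ is $t_1+o(1)$. If $A\le\lambda^{10}$, then $|m|\ge\lambda^2$ on $[t_1,t_2]$.*

(b) *If the round has not ended by $t_2$, it goes on to take all but $o(n)$ vertices of one group, and only $o(n)$ further vertices of the other.*

*Proof.* We first show that, after exchanging the labels if necessary, there are $\eta\in\{\lambda^2,\lambda^{11}\}$ and $t'=t_1+o(1)$ with
$$z\ge-\eta^4,\qquad m\ge-\eta^4\text{ on }[0,t'],\qquad m\ge\eta\text{ on }[t'-1/\alpha,t'].\tag{S7}$$
If $A\le\lambda^{10}$, Proposition 9 gives this with $\eta=\lambda^2$ and $t'=t_1$.

Otherwise we may take $z\ge\lambda^{10}/2$. Lemma 7 gives $m>-n^{-1/3}$ on $[0,\Delta]$. As long as this bound holds, Eqs. (S2) and (S4) give $m(t)\ge zt-O(n^{-1/10})$, which is positive for $t\ge\Delta$. The bound therefore persists, and Eq. (S7) holds with $\eta=\lambda^{11}$ and $t'=2/\alpha$.

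Now let $t'\le t\le\min\{t_2,T\}$, and suppose that $m\ge\eta$ on $[t',t]$. Put $u=t-1/\alpha$ and $x=\min_{[u,t]}m$. We show that
$$m(t)\ge\min\Big\{\alpha^{1/30}x,\ x+\frac1{3\alpha}\Big\}.\tag{S8}$$
If $F_-(t)-F_-(u)<1/(2\alpha)$, the definition of $F_-$ gives $m(t)\ge m(u)+1/(3\alpha)$. Assume therefore that $F_-(t)-F_-(u)\ge1/(2\alpha)$.

Take $s_0=2\alpha\eta^4$, and let $b'=b+\alpha m$ on the grid times in $[s_0,t]$. Let $h(y)$ be the probability that $B$ stays below $b'-y1_{(u,t]}$. This is a marginal of a log-concave function, so it is log-concave by Prékopa's theorem [22]. By Eq. (S4),
$$h(0)=1-F_-(t)+o(\eta),\qquad h(2\alpha x)\ge1-F_+(t)-o(\eta).$$

Lemma 3 applies to $b'$ with $\zeta=C\alpha^{-1/2}$. It gives a time in $[u-5\zeta,u]$ at which every surviving path is below $\beta+\zeta^{1/6}$; if $u<5\zeta$, use time $0$. It also gives $b'\ge\beta-\zeta^{1/6}$ on $(u,t]$.

Put $y_0=\alpha^{-1/20}$. To reach $b'+y_0$ during $(u,t]$, such a path must climb $y_0/2$ within time $6\zeta$. This has probability $o(1/\alpha)$. Hence $h(-y_0)-h(0)\ge1/(3\alpha)$. By log-concavity,
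$$\ln h(0)-\ln h(2\alpha x)\ge\frac{2\alpha x}{y_0}\big(\ln h(-y_0)-\ln h(0)\big)\ge\frac{2x}{3y_0}.$$
Since $1-F_+(t)$ is bounded below, $F_+(t)-F_-(t)\ge x/(Cy_0)$. Equation (S2) then gives Eq. (S8).

By continuity and Eq. (S8), once $m\ge x\ge\eta$ on a window of length $1/\alpha$, it stays above the right side of Eq. (S8) until $\min\{t_2,T\}$. The level $\alpha^{-1/2}$ is therefore reached within $O(\ln(1/\eta)/\ln\alpha+\sqrt\alpha)$ windows. Since $\ln(1/\eta)=O(\alpha\sqrt{\ln\alpha})$, these take time $o(1)$. This proves (a).

For (b), note that $b\ge0$ while the round continues. As long as $m\ge\frac12\alpha^{-1/2}$, we thus have $b+\alpha m\ge\frac12\sqrt\alpha$. Equation (S4) gives
$$F_-(t)-F_-(t_2)\le2e^{-\alpha/8}+O(n^{-1/10})=o(\alpha^{-1/2}).$$
So $m$ cannot fall to $\frac12\alpha^{-1/2}$ before the round ends, and only $o(n)$ further minus vertices are taken.

Let $S$ be the cluster at the end of the round. Let $R$ be the centered adjacency matrix of the pool, for which $\|R\|\le C\sqrt n$ w.h.p. A remaining plus vertex $v$ has gain $\delta M(S)+(R1_S)_v\le1$, whereas $\delta M(S)\ge\sqrt{\alpha n}/C$. Since $\|R1_S\|_2^2\le Cn^2$, there are $O(n/\alpha)$ such vertices. ∎

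### S6. Proof of the Theorem

Run one round on the whole network, a second on the vertices left, and so on. The edges inside the remaining pool have not been examined. Conditionally on the past, each round is therefore of the kind defined in S3.

**Lemma 11.** *Fix $\epsilon>0$. Consider a bounded number of rounds, for as long as the pools have $n\ge\epsilon N$ and $|z|\le1/2$, and the completed rounds have ended with $F_\pm\le(1+T)/2$. W.h.p. each round takes at least $c_1n$ vertices, where $c_1=c_1(p)>0$. The algorithm can be coupled to perform exactly the merges of these rounds w.h.p.*

*Proof.* At any step $j\ge2$, one of the two ghosts has nonnegative mean gain. Its gain exceeds $1-p$ with probability bounded below. For bounded $j$ this follows by requiring all steps to be one, and for large $j$ from the Berry–Esseen theorem. If the round ends at $j$, the corresponding $H_\pm((j+1)/n)$ is thus bounded below. Lemma 5 gives $j\ge c_1n$.

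For $j\ge c_1n$, the position of a ghost has atoms $O(n^{-1/2})$. This remains true after conditioning on survival, whose probability is bounded below. By conditional independence, w.h.p. no value of the gain with a completed cluster $S$ is shared by more than $C\sqrt N$ remaining vertices. All these gains are at most $1-p$, so the positive ones sum to $O(\sqrt N)$. In each group, three quarters of the vertices of any later pool have gain at most $-\sqrt N/C$ with $S$.

Given their labels, the first $\lceil\ln N\rceil$ vertices of a later round are uniform samples from their groups, independent of the gains with $S$. W.h.p. all of them have negative gain with $S$, and these gains sum to at most $-\sqrt N\ln N/C$. Hence every initial segment of a later round has negative gain with $S$.

It follows that, during a round, only the merges of the growing cluster with single vertices can have gain above $1-p$. The algorithm chooses among these as the round does. When the round ends, the maximal gain is $1-p$. It is attained by the $\Theta(N^2)$ edges of the pool and by $O(N)$ other pairs. All degrees in the pool are $(1+o(1))pn$ w.h.p. A uniform maximizing pair can thus be coupled w.h.p. with a uniform pool vertex and a uniform neighbor, which is how the next round begins. ∎

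Put $t_0=1/(4c)$, with $t_0=\infty$ if $c=0$. Take $\epsilon$ small and $T=1-\epsilon$. By Lemma 11, only boundedly many rounds start with at least $\epsilon N$ vertices.

A round that starts after $uN$ vertices have been taken has $\alpha^2=(1-u)\gamma^2$. As long as all previous rounds have ended before their times $t_1$, it also has
$$A=N^{-1/2+2cu+o(1)}.\tag{S9}$$
This holds for the first round, where $z=0$. If a round ends at $t\in[c_1,t_1]$, the next pool has imbalance $(z-m(t))/(1-t)$. For $c>0$, Proposition 9 gives $|m(t)|=A_tN^{o(1)}\gg|z|$, which proves Eq. (S9) for the next round. For $c=0$, the upper bound on $|m|$ suffices.

*The case $c\le1/4$.* By Eq. (S9), all these rounds have $A\le\lambda^{10}$ and $t_1=T$. When $(1-\epsilon)N$ vertices have been taken, they form boundedly many clusters, each with $M=o(N)$. Merging never increases $q$, so $q(\mathcal A)\le\epsilon+o(1)$. Let $\epsilon\to0$.

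*The case $c>1/4$.* Take $\epsilon<(1-t_0)/2$. Consider the first round that either reaches its time $t_1$ or starts with $A>\lambda^{10}$. By Eq. (S9), this happens when $(t_0+o(1))N$ vertices have been taken. There are three possibilities.

- If it starts with $A>\lambda^{10}$, then $t_2=o(1)<c_1$, so it reaches $t_2$.
- If it starts with $A\le\lambda^{10}$ and ends in $[t_1,t_2]$, the next pool has $\lambda^3\le|z|\le C\alpha^{-1/2}$. That next round reaches its own $t_2=o(1)$.
- Otherwise the round itself reaches $t_2=t_1+o(1)$.

In each case some round reaches $t_2$ when $(t_0+o(1))N$ vertices have been taken, and all clusters built so far have $M=o(N)$. Hence $q(\mathcal A)\le1-t_0+o(1)$. By Proposition 10(b), this round produces a cluster $S$ with $|M(S)|=(1-t_0)N/2+o(N)$.

The centered adjacency matrix of the whole network has norm $O(\sqrt N)$ w.h.p. Therefore, for all sets $S'$ simultaneously,
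$$Q(S')=\tfrac12\delta M(S')^2+O(\sqrt N\,|S'|).\tag{S10}$$
For $c>0$, the errors sum to $o(\delta N^2)$ over any partition.

All merges have positive gain, so every cluster built by the algorithm has $Q\ge0$. The final cluster $S_*$ containing $S$ thus has $Q(S_*)\ge Q(S)$. By Eq. (S10), $|M(S_*)|\ge|M(S)|-o(N)$. The labels sum to zero, so
$$q(\mathcal A)\ge\frac{2|M(S_*)|}N\ge1-t_0-o(1).$$
This proves Eq. (1).

*The modularity.* Let $c>0$. The positive values of $M$ on the clusters of $\mathcal A$ sum to $qN/2$, and the negative ones to $-qN/2$. By Eq. (S10), $Q(\mathcal A)\le(q_*^2+o(1))Q(\mathcal N)$. Since $Q(\mathcal A)\ge0$, this settles the case $c\le1/4$.

For $c>1/4$, no two final clusters have positive gain. Hence $Q(\mathcal A)\ge Q(S_*)+Q(S_*^{\,\mathsf c})$, which is at least $(q_*^2-o(1))Q(\mathcal N)$ by Eq. (S10). ∎
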